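# Hearing an Analytic Plane Domain with the Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Metropolis algorithm for the uniform measure on a bounded plane domain, with proposals uniform in a disc of radius $h$. We prove that its spectra, for all small $h$, determine every simply connected real analytic domain up to isometry, among all smooth simply connected domains. No symmetry, convexity or genericity is assumed. Only the spectrum in an arbitrarily short interval $]1/2,1/2+\delta[$ is used, without multiplicities. The proof rests on a family of eigenvalues that are created by the rejected moves and hardly depend on $h$.

## Contents

1. Introduction
2. The chain, the results, and an overview
3. The kernels $K(\xi)$ on the half line
4. The kernel $K_h$ near the boundary
5. The effective equation on the boundary
6. The recovery of the domain

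## 1 Introduction

The Metropolis algorithm ([MRR53]) was invented to place hard discs at random in a container. For a single disc, let $\Omega$ be the set of allowed positions of its center. From $x\in\Omega$, pick $y$ uniformly within distance $h$ of $x$. Go to $y$ if it lies in $\Omega$, and otherwise remain at $x$. Call $K_h$ the Markov operator of this chain.

Diaconis and Lebeau ([DL09]) analysed $K_h$ when $\Omega$ is an interval. Its eigenvalues near $1$ are governed by the Neumann Laplacian. The rejections produce an interval $[0,1/2]$ of essential spectrum, which their proof goes around. The Neumann approximation was extended to Lipschitz domains in ([DLM11]). In this picture the rejections are a nuisance, and the chain appears to know no more about $\Omega$ than the Laplacian does. This paper asks whether the rejections record something more: *do the spectra of the operators $K_h$ determine $\Omega$?*

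We show that they do, among smooth simply connected plane domains, whenever $\Omega$ has analytic boundary. The information lies just above the essential spectrum. There is a universal sequence $\Lambda_n\to1/2$ such that, near each $\Lambda_n$, some eigenvalues of $K_h$ obey the quantization rule of a Schrödinger operator on $\partial\Omega$ whose potential is minus the curvature. They are hidden among far more numerous interior eigenvalues. They can be recognized because they stay almost still when $h$ varies.

Section 2 states the results, compares them with earlier work and outlines the argument. Section 3 studies the half plane and constructs the $\Lambda_n$. Section 4 separates the slow eigenvalues from the others, section 5 computes them, and section 6 recovers the domain.

## 2 The chain, the results, and an overview

### A. The chain

Throughout, a *domain* is a bounded, simply connected open set $\Omega\subset\mathbb R^2$ with $C^\infty$ boundary. Let $s\in\mathbb R/L\mathbb Z$ be arc length on $\partial\Omega$, and let $\kappa(s)$ be the curvature, positive for a disc. With $\varphi=\pi^{-1}1_{|x|\le1}$ and $\varphi_h(x)=h^{-2}\varphi(x/h)$, set

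$$K_hf(x)=m_h(x)f(x)+\int_\Omega\varphi_h(x-y)f(y)\,dy,\qquad m_h(x)=\int_{\mathbb R^2\setminus\Omega}\varphi_h(x-y)\,dy. \tag{2.1}$$

This operator is self-adjoint on $L^2(\Omega)$. The integral term has squared Hilbert–Schmidt norm $O(h^{-2})$. Hence, for small $h$, the essential spectrum is $[0,\max m_h]$. Formula (4.3) below gives

$$\max m_h=\frac12+\frac h{3\pi}\max\kappa+O(h^2). \tag{2.2}$$

### B. The results

We call two domains *Metropolis isospectral* if there are $\delta,h_0>0$ such that, for every $h<h_0$, the set $\operatorname{Spec}(K_h)\,\cap\,]1/2,1/2+\delta[$ is the same for both.

**Theorem 2.1** *Let $\Omega_1,\Omega_2$ be Metropolis isospectral domains. If $\partial\Omega_1$ is real analytic, then $\Omega_2$ is isometric to $\Omega_1$.*

This follows from a result on smooth domains. Let $E\in\,]\min\kappa,\max\kappa[$ be a regular value of $\kappa$. A *well* at level $E$ is a component $U$ of $\{\kappa>E\}$. We follow it continuously as $E$ varies through regular values. Given a real quadratic form $R$ in two variables, set

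$$A_U(E)=\int_U(\kappa-E)^{1/2}ds,\qquad \Gamma_U(E)=\int_U\frac{\kappa'^2\,ds}{(\kappa-E)^{1/2}},$$

$$B_U(E)=\frac12\int_U\frac{R(\kappa,E)\,ds}{(\kappa-E)^{1/2}}-\frac1{24}\Gamma_U''(E). \tag{2.3}$$

These functions are smooth, and $A_U'<0$.

**Theorem 2.2** *There are numbers $\Lambda_n=\frac12+e^{-(2\pi+o(1))n}$, $a_n>0$, $b_n>0$ and real quadratic forms $R_n$, independent of the domain, with the following properties. Fix $n$ large, take $R=R_n$, and put $\hbar=(a_nh/b_n)^{1/2}$.*

*(i) Let $U$ be a well over a compact interval $I$ of regular values. If $h$ is small, $E\in I$, $j\in\mathbb N$ and*

$$A_U(E)+\hbar^2B_U(E)=\pi\hbar\,(j+\tfrac12), \tag{2.4}$$

*then $K_h$ has an eigenvalue within $Ch^{5/2}$ of $\Lambda_n+b_nhE$. The constant $C$ does not depend on $h,E,j$.*

*(ii) Let two domains be Metropolis isospectral, with $\Lambda_n<1/2+\delta$. Then their curvatures have the same maximum. If $E$ is a regular value of both curvatures and $U$ is a well of one domain at level $E$, there are a well $V$ of the other at level $E$ and an odd integer $\rho\ge1$ such that*

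$$A_V(E)=\rho A_U(E),\qquad B_V(E)=\rho B_U(E). \tag{2.5}$$

We do not claim uniqueness when neither boundary is analytic.

We know of no earlier inverse spectral theorem for the Metropolis operator. The results of ([DL09], [DLM11]) concern the spectrum near $1$. The rest of the spectrum on an interval is computed for large steps in ([CMST23]). General results on convolution operators with a potential are in ([BPZ22]).

For the Laplacian there are isospectral polygons ([GWW92]), and Zelditch's theorem for analytic domains needs a symmetry and genericity conditions ([Zel09]). Analyticity is audible among smooth strictly convex domains ([An26]). The Steklov spectrum does not determine even strictly convex analytic domains ([HST26]). These problems concern a single spectrum, whereas we are given a family of spectra, so theorem 2.1 does not bear on them.

The closest model is Colin de Verdière's recovery of a one dimensional potential from its semiclassical spectrum ([CdV08]). Our use of two Bohr–Sommerfeld terms and of Abel's transform comes from there. His theorem for several wells assumes distinct critical values and a transversality of the periods. We need neither, and our Schrödinger eigenvalues must first be found inside a larger spectrum.

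### C. An overview

In a half plane, the tangential Fourier transform reduces $K_h$ to operators $K(\xi)$ on the half line. These generalize the kernel of ([DL09], section 4), and we follow that paper in computing indices on weighted spaces. The rejection probability has its maximum $1/2$ at the wall, and $\int dz/(\lambda-m(z))$ diverges logarithmically as $\lambda\downarrow1/2$. An arbitrarily weak positive coupling therefore binds a state. At high frequency the coupling is essentially $\sin\xi/\xi$. This gives infinitely many bands of eigenvalues, whose maxima are the $\Lambda_n$.

At a band maximum, the curvature acts as a potential. This mechanism is familiar for the magnetic Neumann Laplacian ([HM01], [FLRV23]). Here, however, the maximum lies inside the bulk spectrum, where the mean spacing is of order $h^2$. We show that all competing eigenvalues move with speed of order $1/h$. They therefore come within $h^{5/2}$ of a slow curve only for a small proportion of step sizes. Excluding parameters by means of eigenvalue speeds is an idea used for billiards by Hassell ([Has10]).

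## 3 The kernels $K(\xi)$ on the half line

Set

$$k_\xi(z)=\int\varphi(v,z)e^{i\xi v}dv=\frac2\pi\,\frac{\sin(\xi\sqrt{1-z^2})}{\xi}\,1_{|z|\le1},$$

$$m(z)=\int_z^\infty k_0(y)\,dy,\qquad m_1(z)=\frac12\int_z^\infty y\,k_0(y)\,dy. \tag{3.1}$$

Then $m(0)=1/2$ and $m_1(0)=1/(3\pi)$. The kernel $k=k_\xi$ is even and Hölder of order $1/2$, and $k'\in L^p$ for $p<2$. Functions on $[0,\infty[$ are extended by zero before convolution. Define

$$K(\xi)u=mu+k_\xi*u\qquad\text{on }[0,\infty[.$$

We have $\hat k_\xi(\zeta)=\Phi(\xi^2+\zeta^2)$, where $\Phi(r^2)=\int\varphi(v,z)\cos(rv)\,dv\,dz=2J_1(r)/r$. This function of $r$ has negative derivative on $]0,\pi]$. It is less than $1/2$ for $r\ge3$, because $|J_1|\le2^{-1/2}$. So for $\lambda\in[1/2,1[$ there is a unique $\eta=\eta(\lambda)>0$ with $\Phi(\eta^2)=\lambda$, and $\Phi'(\eta^2)<0$.

Fix a real $\xi$ and a small $c>0$. If $|\xi|>\eta$, then $\lambda-\hat k$ has no zero in $|\operatorname{Im}\zeta|\le2c$. If $|\xi|\le\eta$, its zeros there are $\pm\nu$, where $\nu^2=\eta^2-\xi^2$, with total multiplicity two.

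Let $L^p_c=e^{-cz}L^p(0,\infty)$. Krein's theorem ([Kre58]) says that a Wiener–Hopf operator with nonvanishing symbol is Fredholm on every $L^p$, $1\le p\le\infty$, with index given by the winding number. By the argument principle and duality,

$$\operatorname{ind}(\lambda-k*)\ \text{on}\ L^p_{\pm c}\ \text{ equals }\ 0\ \text{ if }|\xi|>\eta,\qquad\mp1\ \text{ if }|\xi|\le\eta. \tag{3.2}$$

For $\lambda>1/2$ the same holds for $\lambda-K(\xi)$ on $L^2_{\pm c}$, because it differs from $(1-m/\lambda)(\lambda-k*)$ by a compact operator.

If $\lambda>1/2$ and $u\in L^2_{-c}$ solves $K(\xi)u=\lambda u$, then $\lambda u-k*u=g$ on $\mathbb R$, with $g\in L^2(-1,1)$. Thus

$$u=\frac g\lambda+\frac1{2\pi}\int_{\operatorname{Im}\zeta=-c}e^{iz\zeta}\frac{\hat k\,\hat g}{\lambda(\lambda-\hat k)}\,d\zeta .$$

Moving the contour upward gives

$$u=u_\infty+O(e^{-cz}),\qquad u_\infty=0\ \text{ if }|\xi|>\eta,\qquad u_\infty''+\nu^2u_\infty=0\ \text{ if }|\xi|\le\eta. \tag{3.3}$$

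The next lemma is an identity of Rellich type.

**Lemma 3.1** *Let $\lambda\in[1/2,1[$ and $\xi\in\mathbb R$. Let $u$ be real, locally bounded on $[0,\infty[$ and of the form (3.3). Suppose that $w=k*u$ equals $(\lambda-m)u$. If $w(0)=0$, then $u=0$.*

*Proof.* We have $w\in C^1([0,\infty[)$ and $u\in C^1(]0,\infty[)$. For $r\ge1$, compute $\int_0^rw'u$ from each of the two expressions for $w$, using that $k'$ is odd and $m'=-k_0$. This gives

$$\int_0^1k_0u^2+\mathcal E_r(u)=\lim_{z\to0}w(z)u(z)=0,$$

where

$$\mathcal E_r(u)=\lambda u(r)^2-2\iint_{z<r<y}k'(z-y)u(z)u(y)\,dz\,dy .$$

Since $\lambda u_\infty=k*u_\infty$ on the whole line, $\mathcal E_r(u_\infty)$ does not depend on $r$. For $u_\infty=\cos(\nu z+\theta)$ with $\nu>0$, averaging in $r$ gives

$$\mathcal E_r(u_\infty)=\frac12\Big(\lambda+\int tk'(t)\cos(\nu t)\,dt\Big)=-\frac\nu2\,\hat k'(\nu)=-\nu^2\Phi'(\eta^2).$$

Hence $\mathcal E_r(u_\infty)=-\Phi'(\eta^2)(u_\infty'^2+\nu^2u_\infty^2)\ge0$ in general, the case $\nu=0$ following by continuity. Letting $r\to\infty$, we find $u=0$ on $[0,1]$.

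Titchmarsh's theorem ([Tit26]) says that the lower endpoints of supports add under convolution. The support of $k$ begins at $-1$. So if $u$, and hence $w$, vanishes on $[0,i]$ with $i\ge1$, then $u$ vanishes on $[0,i+1]$. □

**Proposition 3.2** *Let $\lambda\in\,]1/2,1[$. If $|\xi|\le\eta(\lambda)$, then $\lambda$ is not an eigenvalue of $K(\xi)$ on $L^2$. If $|\xi|>\eta(\lambda)$, then $\lambda$ is either outside the spectrum or a simple isolated eigenvalue.*

*Proof.* By lemma 3.1, the kernel of $\lambda-K(\xi)$ on $L^2_{-c}$ has dimension at most one. With the Fredholm property, this gives the second assertion. If $|\xi|\le\eta$, the index on $L^2_{-c}$ is $1$, so the cokernel vanishes. By duality the kernel on $L^2_c$ is zero, and by (3.3) it contains every $L^2$ eigenfunction. □

The eigenvalues in $]1/2,1[$ therefore lie on analytic curves $\Lambda(\xi)$, which we call *bands*. Their normalized real eigenfunctions $e_\xi$ decay exponentially.

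**Theorem 3.3** *There are $\xi_n=2\pi n+\pi/2+o(1)$ and $\Lambda_n=\frac12+e^{-(2\pi+o(1))n}$ such that, for large $n$, the following hold.*

*(i) $\Lambda_n$ is an eigenvalue of $K(\xi)$ for only finitely many real $\xi$, among them $\pm\xi_n$.*

*(ii) At each of these $\xi$ other than $\pm\xi_n$, the band has $\Lambda'(\xi)\ne0$. At $\xi_n$ it has $\Lambda'=0$ and $a_n:=-\Lambda''/2>0$.*

*(iii) With $\xi=\xi_n$ and $e=e_{\xi_n}$,*

$$b_n:=\int m_1e^2+\xi\iint z\,\partial_\xi k_\xi(z-y)\,e(z)e(y)\,dz\,dy>0. \tag{3.4}$$

*Proof.* Write $\lambda=1/2+\varepsilon$ with $0\le\varepsilon\le1/4$. On $[0,1]$, $\lambda-m(y)$ is comparable to $\varepsilon+y$. Put

$$M(\varepsilon)=\int_0^1\frac{dy}{\lambda-m(y)},\qquad \mathcal Aw(z)=\int_0^\infty\frac{k(z-y)w(y)-1_{y<1}\,k(z)w(0)}{\lambda-m(y)}\,dy .$$

Then $M=\frac\pi2\log(1/\varepsilon)+O(1)$ and $-M'\asymp1/\varepsilon$. In terms of $w=(\lambda-m)u$, the eigenvalue equation is

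$$w-\mathcal Aw=\alpha k,\qquad\alpha=M(\varepsilon)\,w(0). \tag{3.5}$$

For $y<1$ we write the numerator in $\mathcal A$ as

$$\big(k(z-y)-k(z)\big)w(y)+k(z)\big(w(y)-w(0)\big). \tag{3.6}$$

By evenness we may take $\xi\ge0$. We first treat bounded frequencies.

**Lemma 3.4** *Fix $\Xi>0$. For small $\varepsilon>0$, the number $1/2+\varepsilon$ is an eigenvalue of $K(\xi)$ for only finitely many $\xi\in[0,\Xi]$, and $\Lambda'(\xi)\neq0$ at each of them.*

*Proof.* By proposition 3.2 we may write $\xi^2=\eta(\lambda)^2+\sigma^2$ with $\sigma>0$. By compactness it is enough to work near one point $(\sigma,\varepsilon)=(\sigma_0,0)$ with $\sigma_0\ge0$.

Let $X_c=e^{-cz}C^{1/4}([0,\infty[)$, with $c>0$ small. The $C^{1/3}$ norm in $z$ of (3.6) is at most $Cy^{1/6}\|w\|_{X_c}$. So $\mathcal A-\lambda^{-1}k*$ maps $X_c$ boundedly to $C^{1/3}$ functions supported in $[0,2]$, and is compact, even for $\varepsilon=0$. Moreover $\mathcal A$ is holomorphic in $\sigma$, smooth in $\varepsilon>0$, and within $O(\varepsilon^{1/6})$ of its value at $\varepsilon=0$.

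Consider the map

$$(w,\alpha)\mapsto w-\mathcal Aw-\alpha k\in X_c. \tag{3.7}$$

If $\sigma_0>0$, we let $w$ range over $X_c$. If $\sigma_0=0$, we take $w=\tilde w+\beta e^{-\sigma z}$ with $(\tilde w,\beta)\in X_c\times\mathbb C$. This is allowed because $\hat k(i\sigma)=\lambda$, so that $(1-\mathcal A)e^{-\sigma z}$ has compact support. The contour shift used for (3.3) shows that eigenfunctions with parameters near $(\sigma_0,0)$ have this form.

Convolution by $k$ maps $L^\infty_c$ into $X_c$, so (3.2) holds on $X_c$. In both cases, therefore, (3.7) has index $1$.

We examine its kernel at $(\sigma_0,0)$. Suppose that a real solution has $w(0)=\alpha=0$. Then $u=w/(1/2-m)=O(z^{-3/4})$ near $0$, and $w=k*u$. This gives $w\in C^{1/2}$, so $u\in L^p_{loc}$ for $p<2$. Young's inequality then gives $w'\in L^q_{loc}$ for every $q<\infty$, so $u\in L^3_{loc}$. Hence $w\in C^1$ and $u$ is locally bounded. Lemma 3.1 yields $w=0$.

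Next, for two solutions $(w_i,\alpha_i)$, put $u_i=w_i/(1/2-m)$ and

$$\mathcal U_i(g)=\int_0^\infty\frac{g(y)w_i(y)-1_{y<1}\,g(0)w_i(0)}{1/2-m(y)}\,dy+\alpha_i\,g(0).$$

Then $w_i(z)=\mathcal U_i(k(z-\cdot))$. For $r>2$,

$$\alpha_1w_2(0)-\alpha_2w_1(0)=\mathcal U_1(1_{[0,r]}w_2)-\mathcal U_2(1_{[0,r]}w_1)=\iint_{z<r<y}k(z-y)\big(u_1(z)u_2(y)-u_2(z)u_1(y)\big).$$

Fubini's theorem applies because $k(z-y)-k(z)-k(y)+k(0)=O((yz)^{1/4})$. The last integral tends to $0$ as $r\to\infty$, since each $u_i$ has a limit at infinity.

So the map $(w,\alpha)\mapsto(w(0),\alpha)$ is injective on the kernel and has rank at most one. The kernel is thus one dimensional, and (3.7) is onto. Near $(\sigma_0,0)$ the kernel is spanned by a solution with the same regularity in $(\sigma,\varepsilon)$ as $\mathcal A$. Let $P(\sigma,\varepsilon)$ be its value $w(0)$.

If $P(\sigma_0,0)\neq0$, then (3.5) has no nearby solution, because $M\to\infty$. Otherwise we may normalize $\alpha=1$, and (3.5) reads $P=1/M$. At a multiple root in $\sigma$, Cauchy's estimates would give

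$$|P(\sigma,0)|\ge1/M-C\varepsilon^{1/6},\qquad|\partial_\sigma P(\sigma,0)|\le C\varepsilon^{1/6}.$$

But a holomorphic function vanishing at $\sigma_0$ is bounded near $\sigma_0$ by a multiple of its derivative. This is a contradiction for small $\varepsilon$. The roots are therefore simple, and finite in number in a smaller neighbourhood.

Finally, differentiating $P=1/M$ along a band at a point where $\Lambda'=0$ would give $(\xi/\sigma)\,\partial_\sigma P=0$. So there is no such point. □

We turn to large frequencies. Let $N$ be large and let $\xi\in\mathbb C$ satisfy $|\xi-N|\le10$. Put $\omega(z)=\min(1,N^{1/2}z^{1/4})$. Then

$$|k|\le C/N,\qquad|k(z)-k(z')|\le C\,\omega(|z-z'|)^2/N .$$

We use the norm $\|w\|=\sup|w|+\sup_{z>0}|w(z)-w(0)|/\omega(z)$. In this norm $\|k\|\le C/N$, and (3.6) is bounded by $C\omega(y)\|w\|/N$. Therefore

$$\|\mathcal A\|\le CN^{-1}\log N,\qquad\|\partial_\varepsilon\mathcal A\|\le CN^{-1/2}\varepsilon^{-3/4}.$$

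For a bounded solution of (3.5) and $z\ge1$, we have $|u(z)|\le CN^{-1}\sup_{|y-z|\le1}|u(y)|$. By iteration, $|u(z)|\le Ce^{-z}\|w\|$ for $z\geq 1$. So, for large real $\xi$, the number $\lambda$ is an eigenvalue exactly when

$$G(\xi,\varepsilon)=1/M(\varepsilon),\qquad G:=\big((1-\mathcal A)^{-1}k\big)(0). \tag{3.8}$$

The Neumann series gives, uniformly in $\varepsilon$,

$$G=\frac{2\sin\xi}{\pi\xi}+\frac{2\,I(\xi)}{\pi^2\xi^2}+O\Big(\frac{\log^2N}{N^3}\Big),\qquad I(\xi)=\int_0^1\frac{\cos2\xi-\cos(2\xi\sqrt{1-y^2})}{\lambda-m(y)}\,dy=O(\log N).$$

By Cauchy's estimates, for $\xi$ beyond some fixed $\Xi$, the critical points of $G(\cdot,\varepsilon)$ at which $G>0$ are nondegenerate maxima $\xi_n(\varepsilon)=2\pi n+\pi/2+o(1)$. Their values are $g_n(\varepsilon)\sim1/(\pi^2n)$.

We need these values to be distinct. For real $\xi$,

$$I(\xi+2\pi)-I(\xi)=\operatorname{Re}\int_0^1e^{2i\xi\sqrt{1-y^2}}\ \frac{1-e^{4\pi i\sqrt{1-y^2}}}{\lambda-m(y)}\,dy .$$

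The amplitudes, for $0\le\varepsilon\le1/4$, form a compact subset of $L^1$. By the Riemann–Lebesgue lemma this difference tends to zero uniformly in $\varepsilon$. Hence

$$G(\xi+2\pi,\varepsilon)-G(\xi,\varepsilon)=-4\xi^{-2}\sin\xi+o(\xi^{-2}).$$

After enlarging $\Xi$, we get $g_{n+1}(\varepsilon)<G(\xi_{n+1}(\varepsilon)-2\pi,\varepsilon)\le g_n(\varepsilon)$.

By the intermediate value theorem, choose $\varepsilon_n$ with $g_n(\varepsilon_n)=1/M(\varepsilon_n)$. Then $\log(1/\varepsilon_n)\sim2\pi n$. Set $\Lambda_n=1/2+\varepsilon_n$ and $\xi_n=\xi_n(\varepsilon_n)$.

For $\varepsilon=\varepsilon_n$, equation (3.8) has finitely many roots in $[\Xi,\infty[$, and $\xi_n$ is its only multiple root. Also

$$\partial_\varepsilon(G-1/M)=O(\varepsilon^{-3/4})+M'/M^2<0$$

for small $\varepsilon$. Implicit differentiation and lemma 3.4 now prove (i) and (ii).

For (iii), normalize $w(0)=1$. Then $\|w\|\le CM/N\le C$, so $w=1+o(1)$ on $[0,\varepsilon_n]$. It follows that $\int m_1u^2\ge c/\varepsilon_n$. On the other hand $|\xi\,\partial_\xi k|\le C$. So the second term of (3.4), evaluated on $u$, is at most $C\|zu\|_{L^1}\|u\|_{L^1}=O(\log(1/\varepsilon_n))$ in absolute value. Hence $b_n>0$ for large $n$. □

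From now on $n$ is fixed and large. We write $\Lambda_*,\xi_*,a,b$ for $\Lambda_n,\xi_n,a_n,b_n$, and $\eta$ for $\eta(\Lambda_*)$.

## 4 The kernel $K_h$ near the boundary

In a collar $|t|<2t_0$, use the coordinates $x=\gamma(s)+t\,\mathbf n(s)$, where $\mathbf n$ is the inward normal. Let $x'$ have coordinates $(s',t')$. The function $|x-x'|^2-(t-t')^2$ vanishes to second order at $s'=s$, with second derivative $2(1-t\kappa)(1-t'\kappa)$ in $s'$. It is therefore the square of a smooth coordinate $V$, and we can solve $s'=s+\Theta(s,V,t,t')$.

Put $t=hz$, $t'=hz'$ and $V=hv$. Identify functions on the collar unitarily with functions in $L^2(ds\,dz)$, through the factor $h^{1/2}(1-t\kappa)^{1/2}$. Then

$$K_hF(s,z)=m_hF+\int_{z'>0}\varphi(v,z-z')\,\mathcal J\,F(s+\Theta,z')\,dv\,dz',\qquad m_h=\int_{z'<0}\varphi(v,z-z')\,\tilde{\mathcal J}\,dv\,dz'. \tag{4.1}$$

Here

$$\mathcal J=(1-t\kappa(s))^{1/2}(1-t'\kappa(s'))^{1/2}\,\partial_V\Theta,\qquad\tilde{\mathcal J}=(1-t'\kappa(s'))\,\partial_V\Theta$$

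are smooth functions of $(s,hv,hz,hz')$. The domain of integration does not depend on $h$, so the discontinuity of $\varphi$ does no harm. Formula (4.1) holds with any radial probability measure on the closed unit disc in place of $\varphi$.

Up to errors $O(h^2\langle z\rangle^2)$, Taylor's formula gives

$$\Theta/h=v\big(1+\tfrac h2\kappa\,(z+z')\big),\qquad\mathcal J=1,\qquad\tilde{\mathcal J}=1+\tfrac h2\kappa\,(z-z'). \tag{4.2}$$

By homogeneity, the terms of order $h^2$ are combinations of $\kappa^2$ and $\kappa'$, with universal polynomial coefficients in $(v,z,z')$. In particular

$$m_h=m(z)+h\kappa(s)\,m_1(z)+O(h^2). \tag{4.3}$$

Since $m$ and $m_1\ge0$ are largest at $z=0$, and $\max\kappa>0$, this proves (2.2).

Let $K^0=K(hD_s)$, with $D_s=-i\partial_s$. The operators $\xi=hD_s$ and $\tau=h^{1/2}z$ commute. A bounded function $\chi(\xi,\tau)$ with bounded support in $\tau\ge0$ thus defines an operator on $L^2(\Omega)$, also denoted $\chi$.

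**Lemma 4.1** *(a) If $F$ is supported in $t\le t_0$, then $\|\langle z\rangle^{-1}(K_h-K^0)F\|\le Ch\|F\|$.*

*(b) If $\chi$ is Lipschitz in $\tau$, uniformly in $\xi$, then $[K_h,\chi]=O(h^{1/2})$.*

*(c) If $Q$ is compact and $Q'$ is a bounded neighbourhood of $Q$ in $\mathbb R\times[0,\infty[$, then $(1-1_{Q'})K_h1_Q=O(h^\infty)$.*

*Proof.* In the variable $(s'-s)/h$, the integral kernel in (4.1) is $\pi^{-1}+O(h\langle z\rangle)$ on an interval with endpoints $\pm\sqrt{1-(z-z')^2}+O(h\langle z\rangle)$. It is zero elsewhere. Schur's test and (4.3) give (a).

By (a), we may replace $K_h$ by $K^0$ in (b). This operator commutes with $\xi$ and moves $\tau$ by at most $h^{1/2}$, which proves (b).

In (c), separation in $\tau$ is handled by the finite range of $K_h$. For separation in frequency, fix $(v,z,z')$. The matrix element of $F\mapsto\mathcal JF(s+\Theta)$ between frequencies $\xi'$ and $\xi$ is

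$$L^{-1}\int e^{i(\xi'-\xi)s/h}\,e^{i\xi'\Theta/h}\,\mathcal J\,ds .$$

All $s$-derivatives of $\Theta/h$ and $\mathcal J$ are bounded. For bounded $\xi'$, this element is therefore $O((h/|\xi-\xi'|)^N)$ for every $N$. The multiplier $m_h$ is treated in the same way. □

Let $\xi^1,\dots,\xi^r$ be the frequencies of theorem 3.3 (i). Choose $d>0$ so small that the intervals $|\xi-\xi^i|\le3d$ are disjoint from each other and from $[-\eta,\eta]$. We also require that on each of them the band is defined, equals $\Lambda_*$ only at $\xi^i$, and is the only spectrum of $K(\xi)$ near $\Lambda_*$.

**Theorem 4.2** *Fix $C_0$. Let $h_1$ be small, and let $q$ be a $C^1$ function on a subinterval of $[h_1,C_0h_1]$, with $|q-\Lambda_*|\le C_0h$ and $|q'|\le C_0$. For $h$ outside a set of measure $O(h_1^{3/2})$, the following holds. If*

$$\operatorname{dist}(q(h),\operatorname{Spec}K_h)\le C_0h^{5/2},$$

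*then there is a unit vector $u$, supported in $\{|\xi-\xi_*|\le2d,\ \tau\le2\}$, with $\|(K_h-q(h))u\|\le Ch^{5/2}$. The constants do not depend on $h_1$ or $q$.*

*Proof.* After cutting the interval into boundedly many pieces, we may assume $h\in[h_1,(1+d')h_1]$ with $d'$ small. Let $\Pi_i$ be the orthogonal projection on

$$\{|h_1D_s-\xi^i|\le d,\ t\le h_1^{1/2}\},$$

and put $\Pi_0=1-\sum_{i\ge1}\Pi_i$. These projections do not depend on $h$. The box defining $\Pi_i$ lies, with a margin, between

$$Q_i^-=\{|\xi-\xi^i|\le d/2,\ \tau\le1/2\}\quad\text{and}\quad Q_i^+=\{|\xi-\xi^i|\le2d,\ \tau\le2\}.$$

If $F$ is supported in $z>1$ and has frequencies in our intervals, then

$$\langle K^0F,F\rangle\le(\Lambda_*-c)\|F\|^2, \tag{4.4}$$

because $\hat k_\xi\le\Lambda_*-c$ for those frequencies.

*Step 1: decoupling.* Let $K_hu=\lambda u$ with $\|u\|=1$ and $\lambda=\Lambda_*+O(h)$. Take a point in the closure of $Q_i^+\setminus Q_i^-$, and a smooth $\chi$ supported close to it. Then

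$$\|\chi u\|\le C\|(K_h-\lambda)\chi u\|.$$

This follows from lemma 4.1 (a), together with (4.4) if $\tau>0$ at the point, and with the invertibility of $K(\xi)-\Lambda_*$ if $\tau=0$. By (b) and (c), the right side is at most $Ch^{1/2}\|\tilde\chi u\|+O(h^\infty)$, where $\tilde\chi=1$ near the support of $\chi$. Iterating, we find that $u=O(h^\infty)$ on $Q_i^+\setminus Q_i^-$. Now (c) and its adjoint give

$$(K_h-\lambda)\Pi_iu=O(h^\infty),\qquad0\le i\le r. \tag{4.5}$$

*Step 2: speeds.* Let $S_h$ be the Metropolis operator whose proposal is uniform on the circle of radius $h$. Then $K_h$ is $C^1$ in $h$ for the operator norm, and

$$\dot K_h:=h\,\partial_hK_h=2(S_h-K_h).$$

Indeed, the Fourier transform of the measure on the circle is continuous and tends to zero at infinity, and the rejection probability of $S_h$ is continuous by (4.1).

Let $K^i_h$ be the compression of $K_h$ to the range of $\Pi_i$. Let $f$ be a unit eigenvector of $K_h^i$ with eigenvalue $\Lambda_*+o(1)$. We claim that

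$$\langle\dot K_hf,f\rangle=\beta_i+o(1),\qquad\beta_0=2\eta^2\Phi'(\eta^2),\qquad\beta_i=\xi^i\Lambda'(\xi^i)\quad(i\ge1). \tag{4.6}$$

We first check that $(K_h-\Lambda_*)f=o(1)$. Let $\chi$ be the sum of the frequency projections defining $\Pi_1,\dots,\Pi_r$, multiplied by a smooth bump in $t/h_1^{1/2}$ that equals $1$ near $1$ and vanishes near $0$. It commutes with $\Pi_i$. So (b) gives $\langle(K_h-\Lambda_*)\chi f,\chi f\rangle=o(1)$, and (4.4) gives $\chi f=o(1)$. By (a) and the finite range of $K^0$,

$$\|(1-\Pi_i)K_hf\|\le C\|\chi f\|+o(1)=o(1).$$

Suppose that $i\ge1$. Then $(K^0-\Lambda_*)f=o(1)$. The spectral theorem in each fiber gives $f=F(s)\,e_{\xi^i}(z)+o(1)$, where the frequencies of $F$ concentrate at $\xi^i$. On functions with bounded $\xi$ and $\tau$, (4.1) and (4.2) allow us to replace $S_h$ by its flat model, with error $O(h^{1/2})$. The flat model with step $\theta$ and frequency $\xi$ is unitarily equivalent, by dilation, to $K(\theta\xi)$. Differentiating its eigenvalue at $\theta=1$ gives (4.6).

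Suppose that $i=0$. For every $\epsilon>0$ there is $C_\epsilon$ such that

$$\|1_{[0,1]}g\|\le\epsilon\|g\|+C_\epsilon\|(K(\xi)-\Lambda_*)g\| \tag{4.7}$$

whenever $\xi$ is at distance at least $d/2$ from all the $\xi^i$. Otherwise there would be unit vectors $g_l$, with $(K(\xi_l)-\Lambda_*)g_l\to0$ and $\|1_{[0,1]}g_l\|\ge\epsilon$. The frequencies $\xi_l$ are bounded, since $\|k_\xi*\|\to0$ as $\xi\to\infty$, so we may assume that they converge. A nonzero weak limit of $g_l$ would be an eigenvector at the limit frequency, so $g_l\rightharpoonup0$. But then

$$1_{[0,1]}g_l=(\Lambda_*-m)^{-1}1_{[0,1]}\,k*g_l+o(1)\to0$$

by compactness. This contradiction proves (4.7).

Apply (4.7) to $f$ multiplied by a smooth cutoff in $\tau$, equal to $1$ near $0$ and supported in $\tau<1/2$. Using (a) and (b), we get $1_{t\le h}f=o(1)$. The extension of $f$ by zero therefore satisfies $\varphi_h*f-\Lambda_*f=o(1)$ in $L^2(\mathbb R^2)$. Its Fourier transform concentrates on the circle $h|\zeta|=\eta$. The multiplier $h\partial_hm_h$ is bounded and supported in $t\le h$, so it contributes $o(1)$. This proves (4.6).

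*Step 3: exclusion of parameters.* Call $i$ *fast* if $i=0$ or $\xi^i\ne\pm\xi_*$. Then $\beta_i\neq0$ by theorem 3.3.

By the Hilbert–Schmidt bound, $K_h^i$ has $O(h^{-2})$ eigenvalues above $(1/2+\Lambda_*)/2$. When numbered by the min-max principle, they are Lipschitz in $h$. At almost every $h$, the derivative of such an eigenvalue $\lambda(h)$ equals $h^{-1}\langle\dot K_hf,f\rangle$ for some unit eigenvector $f$.

For fast $i$, (4.6) shows that, wherever $|\lambda-q|\le h_1$, the derivative of $\lambda-q$ has a fixed sign and has size at least $c/h_1$. Hence $|\lambda-q|\le(C_0+1)h^{5/2}$ only on a set of measure $O(h_1^{7/2})$. We remove all these sets. Their total measure is $O(h_1^{3/2})$.

For a remaining $h$, let $u$ be a unit eigenfunction of $K_h$ with eigenvalue within $C_0h^{5/2}$ of $q(h)$. By (4.5), $\Pi_iu=O(h^\infty)$ for every fast $i$. So one of the two components at $\pm\xi_*$ has norm at least $1/2$. Normalize it, and take its complex conjugate if necessary. By (4.5), it is the required vector. □

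## 5 The effective equation on the boundary

Put $\hbar=(ah/b)^{1/2}$ and $p=\hbar(D_s-\xi_*/h)$. For functions on $\mathbb R/L\mathbb Z$, let $\|F\|_N=\|\langle p\rangle^NF\|_{L^2}$. Write $e=e_{\xi_*}$. In this section $E$ stays in a bounded set, and $N$ is a fixed large even integer.

**Theorem 5.1** *There are a real linear form $\ell$ and a real quadratic form $R$, independent of the domain, such that the self-adjoint operator*

$$\mathcal L_E=-\Big(p-\frac\hbar2\,\ell(\kappa,E)\Big)^2+\kappa-E+\hbar^2R(\kappa,E) \tag{5.1}$$

*has the following properties.*

*(i) If $\operatorname{dist}(0,\operatorname{Spec}\mathcal L_E)=O(\hbar^3)$, then $\operatorname{dist}(\Lambda_*+bhE,\operatorname{Spec}K_h)=O(h^{5/2})$.*

*(ii) If a unit vector $u$ supported in $\{|\xi-\xi_*|\le2d,\ \tau\le2\}$ satisfies $(K_h-\Lambda_*-bhE)u=O(h^{5/2})$, then $\operatorname{dist}(0,\operatorname{Spec}\mathcal L_E)=O(\hbar^3)$.*

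*Proof.* Give the operators

$$X=hD_s-\xi_*,\qquad Y=h\kappa,\qquad Z=h^2\kappa'$$

the weights $1,2,4$. A product of weight $i$ is $O(\hbar^i)$ in the scale of norms $\|\cdot\|_N$. Also $XY=YX-iZ$. The ordered monomials of weight at most $4$ are

$$1,\quad X,\quad X^2,\quad Y,\quad X^3,\quad YX,\quad X^4,\quad YX^2,\quad Y^2,\quad Z.$$

Let $\mathcal D=\bigcup_{c>0}L^2_c$. Functions $F(s)g(z)$ with $g\in\mathcal D$ are cut off at $t=t_0$, which causes exponentially small errors. In (4.1), use the expansion

$$F(s+\Theta)=e^{i\xi_*\Theta/h}\sum_{l\le4}\frac{(i\Theta/h)^l}{l!}X^lF(s)+\text{remainder},$$

whose remainder is $O(\|X^5F\|)$ in $L^2(ds)$. Then expand the coefficients to order $h^2$. This yields

$$K_h(F\otimes g)=\sum_\mu(\mu F)\otimes K_\mu g+O(\hbar^5)\|F\|_N,$$

where $\mu$ runs over the monomials above and the $K_\mu$ are universal operators preserving $\mathcal D$.

We have $K_{X^l}=\partial_\xi^lK(\xi_*)/l!$. By (4.2), $K_Y$ is the sum of the multiplier $m_1$ and the operator with kernel $\frac12(z+z')\,\xi_*\partial_\xi k(z-z')$. For constant curvature, $\Theta$ is odd and $\mathcal J$ is even in $v$. Hence every $K_\mu$ except possibly $K_Z$ is real.

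We look for $\mathcal GF=\sum_\mu(\mu F)\otimes g_\mu$, with $g_1=e$, and for $H=\sum_{\mu\neq1}c_\mu\mu$, such that

$$(K_h-\Lambda_*)\mathcal GF=\mathcal GHF+O(\hbar^5)\|F\|_N. \tag{5.2}$$

The coefficient of $\mu$ gives an equation

$$(K(\xi_*)-\Lambda_*)g_\mu=c_\mu e-r_\mu,$$

where $r_\mu\in\mathcal D$ is determined by terms of lower weight. Take $c_\mu=\langle r_\mu,e\rangle$ and solve with the reduced resolvent. This resolvent preserves $\mathcal D$, because $e^{cz}K(\xi_*)e^{-cz}$ is analytic in $c$.

Perturbation theory gives $c_X=\Lambda'=0$ and $c_{X^2}=\Lambda''/2=-a$. By (3.4), $c_Y=b$. All the $c_\mu$ except possibly $c_Z$ are real. Replacing $\mathcal G$ by $\mathcal G(1+cX)$ adds $cb[Y,X]=icbZ$ to $H$, modulo terms of weight at least $5$. So $c_Z$ may be chosen freely. Thus

$$\frac H{bh}-E=\kappa-E-p^2+\hbar(c_1p^3+c_2\kappa p)+\hbar^2(c_3p^4+c_4\kappa p^2+c_5\kappa^2+c_6\kappa'),$$

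where $c_1,\dots,c_5$ are real universal constants and $c_6$ is at our disposal.

Multiply on the right by $1+\hbar c_1p$, which removes $p^3$. Then multiply by $1+\hbar^2(d_1p^2+d_2\kappa+d_3E)$, with real $d_i$ chosen by polynomial division to remove $p$ from the term of order $\hbar^2$. Modulo $O(\hbar^3)$, the result is

$$\kappa-E-p^2+\hbar\,\ell p+\hbar^2\big(R_0(\kappa,E)+c_6\kappa'\big),\qquad\ell=(c_1+c_2)\kappa-c_1E,$$

with $R_0$ a real quadratic form. For $c_6=-i(c_1+c_2)/2$, this is (5.1) with $R=R_0+\ell^2/4$.

Let $\mathcal G_E$ be $\mathcal G$ multiplied on the right by these two factors. We have shown that

$$(K_h-\Lambda_*-bhE)\,\mathcal G_EF=bh\,\mathcal G\mathcal L_EF+O(\hbar^5)\|F\|_N. \tag{5.3}$$

Both $\mathcal GF$ and $\mathcal G_EF$ equal $F\otimes e+O(\hbar)\|F\|_N$. Moreover, for $C$ large, the norms $\|F\|_{\pm N}$ and $\|(C-\mathcal L_E)^{\pm N/2}F\|$ are equivalent, uniformly in $\hbar$. Applying (5.3) to an eigenfunction of $\mathcal L_E$ proves (i).

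For (ii), pair (5.3) with $u$. The distribution $g=\mathcal G^*u$ satisfies $\|\mathcal L_Eg\|_{-N}=O(\hbar^3)$. By the spectral theorem, it remains to bound $\|g\|_{-N}$ from below.

Let $F_0$ be the function whose Fourier coefficient at frequency $\xi$ is the component of $u$ along $e_\xi$. Since $(K^0-\Lambda_*)u=o(1)$, the other components of $u$ are $o(1)$. Since $\langle z\rangle e_\xi$ is bounded in $L^2$, lemma 4.1 (a) gives

$$(\Lambda(hD_s)-\Lambda_*)F_0=O(h).$$

The maximum of $\Lambda$ is nondegenerate, so $\|p^2F_0\|=O(1)$. It follows that $u=F_0\otimes e+o(1)$ and that $\|F_0\|_{-N}\ge c>0$. Finally, $\|g-F_0\|_{-N}=o(1)$. □

We now use the classical Bohr–Sommerfeld rule, in the following form ([CdV05]; [CdV08], sections 6 and 10; [DS99], chapter 6, for the decoupling of wells). Let $I\subset\,]\min\kappa,\max\kappa[$ be a compact interval of regular values. Up to $O(\hbar^\infty)$, the eigenvalues of $\hbar^2\partial_s^2+\kappa$ in $I$ are the solutions, for all wells $U$ and all integers $j$, of

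$$A_U(E)-\frac{\hbar^2}{24}\Gamma_U''(E)+O(\hbar^4)=\pi\hbar\,(j+\tfrac12).$$

The remainders are uniform over smooth compact families of such potentials.

We apply this to the potential $\kappa+\hbar^2R(\kappa,E)$. The first order term in (5.1) is removed by a change of phase, after cutting the circle at a point of the forbidden region; the cut causes an exponentially small error. Since $A_U'\neq0$, we obtain for $E\in I$

$$\operatorname{dist}(0,\operatorname{Spec}\mathcal L_E)=O(\hbar^3)\iff A_U(E)+\hbar^2B_U(E)\in\pi\hbar(\mathbb Z+\tfrac12)+O(\hbar^3)\ \text{ for some }U. \tag{5.4}$$

Together with theorem 5.1 (i), this proves theorem 2.2 (i).

If instead $I$ lies below $\min\kappa$, there are no turning points. The WKB approximation then gives the monodromy matrix up to $O(\hbar)$. The left side of (5.4) implies, for one choice of sign,

$$\frac{\xi_*L}h+\frac12\int\ell\,ds\pm\frac1\hbar\int(\kappa-E)^{1/2}ds\in2\pi\mathbb Z+O(\hbar). \tag{5.5}$$

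## 6 The recovery of the domain

**1. A proof of theorem 2.2 (ii).** For small $h$, the non-isolated points of the spectrum in $]1/2,1/2+\delta[$ form the interval $]1/2,\max m_h]$. By (2.2), the two curvatures have the same maximum.

Let $U$ be a well of the first domain at a common regular value $E_0$. Let $I$ be a compact interval of common regular values around $E_0$. For a large integer $j$ and $E\in I$, let $\hbar=\hbar_j(E)$ be the small solution of (2.4). Then

$$\hbar_j=\frac{A_U(E)}{\pi(j+1/2)}+O(j^{-3})\quad\text{in }C^1(I).$$

The corresponding step $h_j(E)$ satisfies $h_j\asymp|h_j'|\asymp j^{-2}$. So the function $q$ defined by

$$q(h_j(E))=\Lambda_*+b\,h_j(E)\,E$$

satisfies the hypotheses of theorem 4.2.

By theorem 2.2 (i), $q(h)$ is within $O(h^{5/2})$ of the spectrum for the first domain, hence also for the second. Apply theorems 4.2 and 5.1 (ii) to the second domain. For all $E\in I$ outside a set of measure $O(1/j)$, its operator $\mathcal L_E$, with $\hbar=\hbar_j(E)$, has spectrum within $O(\hbar^3)$ of $0$.

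The interval $I$ cannot lie below the minimum of the second curvature. Indeed, along $h=h_j(E)$, the left side of (5.5) has derivative of exact order $j^2$ in $E$. So (5.5) holds only on a set of measure $O(1/j)$.

Thus (5.4) applies. For a well $V$ of the second domain, put $\rho_V=A_V/A_U$. For all $E$ outside a set of measure $O(1/j)$, some $V$ satisfies

$$\operatorname{dist}\Big(\rho_V\,(j+\tfrac12)+\frac{\hbar_j}\pi\,(B_V-\rho_VB_U),\ \mathbb Z+\tfrac12\Big)\le Cj^{-2}. \tag{6.1}$$

By Fatou's lemma, for almost every $E$ the integers $j$ for which no $V$ satisfies (6.1) have lower density zero. Fix such an $E$.

If $\rho_V(E)$ is irrational, equidistribution shows that this $V$ satisfies (6.1) only for a set of $j$ of density zero. So some of the $\rho_V(E)$ are rational. The multiples of their common denominator have positive density. Hence one $V$ with rational $\rho_V(E)$ satisfies (6.1) for infinitely many $j$ such that $j\rho_V\in\mathbb Z$.

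Letting $j\to\infty$ along these integers shows that $\rho_V$ is an odd integer. Since $\hbar_j\asymp1/j$, (6.1) then forces $B_V=\rho_VB_U$. Finally let $E\to E_0$. There are finitely many wells and their ratios are bounded, so (2.5) holds at $E_0$. □

**2. A proof of theorem 2.1.** Let $\kappa_1,\kappa_2$ be the two curvatures. By theorem 2.2 (ii) and Sard's theorem, they have the same range. If they are constant, both domains are discs of the same radius. We now assume that they are not.

Let $J$ be an open interval of common regular values, and let $V$ be a well of $\kappa_2$ over $J$. At each level, $(A_V,B_V)$ agrees with one of the analytic functions $\rho^{-1}(A_U,B_U)$, where $U$ is a well of $\kappa_1$. Locally only finitely many of these functions can occur. Two distinct ones meet at isolated points and to finite order. Since $(A_V,B_V)$ is smooth, it cannot pass from one to another. So there are a single $U$ and a single odd $\rho$ with

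$$(A_V,B_V)=\rho^{-1}(A_U,B_U)\quad\text{on all of }J. \tag{6.2}$$

**Lemma 6.1** *The function $\kappa_2$ is real analytic.*

*Proof.* We first show that every critical value of $\kappa_2$ is a critical value of $\kappa_1$. Suppose that $\kappa_2(s_0)=E_0$ and $\kappa_2'(s_0)=0$, where $E_0$ is regular for $\kappa_1$. Let $E\uparrow E_0$ through common regular values, and let $V$ be the well containing $s_0$. By (6.2),

$$\frac12\int_V(\kappa_2-E)^{-1/2}ds=|A_V'(E)|\le C\,A_V(E).$$

If $\kappa_2''(s_0)\ge0$, the left side tends to infinity while $A_V$ is bounded. If $\kappa_2''(s_0)<0$, the left side has a positive limit while $A_V\to0$. Both cases are impossible.

So (6.2) holds on each of the finitely many intervals $J=\,]E_-,E_+[$ between consecutive critical values of $\kappa_1$. For a well $U$ over $J$, consider the union of its arcs at all levels of $J$. For $y>E_-$, let $W_U(y)$ be the length of the part of this union where $\kappa>y$. Let $\Sigma_U(y)$ be the sum of $|\kappa'|$ over its points where $\kappa=y$. Then

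$$A_U(E)=\frac12\int_E^\infty\frac{W_U(y)\,dy}{\sqrt{y-E}},\qquad\Gamma_U(E)=\int_E^\infty\frac{\Sigma_U(y)\,dy}{\sqrt{y-E}}. \tag{6.3}$$

On $J$, the slopes $x_\pm=|\kappa'|$ at the two ends of the well satisfy

$$x_++x_-=\Sigma_U,\qquad1/x_++1/x_-=-W_U'. \tag{6.4}$$

The first term of $B_U$ in (2.3) is a universal linear combination of $E^2A_U'$, $EA_U$ and a primitive of $A_U$. Hence (6.2) implies that $\Gamma_V-\Gamma_U/\rho$ is a polynomial on $J$.

Let $D$ be either $W_V-W_U/\rho$ or $\Sigma_V-\Sigma_U/\rho$. Its Abel transform is a polynomial on $J$. The Abel transform is injective, and for $y>E_+$,

$$\int_E^{E_+}\frac{dt}{(y-t)\sqrt{(E_+-t)(t-E)}}=\frac\pi{\sqrt{(y-E)(y-E_+)}} .$$

Therefore, for some polynomial $P$,

$$D(E)=\frac1{\sqrt{E_+-E}}\Big(P(E)-\frac1\pi\int_{E_+}^\infty\frac{\sqrt{y-E_+}}{y-E}\,D(y)\,dy\Big),\qquad E\in J. \tag{6.5}$$

The right side is analytic for all $E<E_+$. Since $\kappa_1$ is analytic, $W_V$ and $\Sigma_V$ are analytic in $J$ and have convergent Puiseux expansions at $E_-$.

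We use the following remark. Suppose that $W_V$ and $\Sigma_V$ have convergent Puiseux expansions on one side of some level. By (6.4), so do the two slopes. By integration and inversion, so does $\kappa_2$, as a function of $s$, along each of the two corresponding monotone arcs. As $\kappa_2$ is smooth, this expansion is its Taylor series, and it is not constant.

The remark shows that $\kappa_2$ is analytic on the open monotone arcs lying over $J$. It also shows that $\kappa_2$ is given by a nonconstant convergent Taylor series at their lower ends. This holds for every $J$.

It remains to treat the upper ends. If $\kappa_2\le E_+$ on the well $V$, then $A_V\to0$ as $E\uparrow E_+$, and so $A_U\to0$. In this case $D=0$ above $E_+$. By (6.5), $W_V$ and $\Sigma_V$ have convergent Puiseux expansions at $E_+$.

Otherwise $V$ contains wells of higher level. By the result on lower ends, $D$ has a convergent Puiseux expansion to the right of $E_+$. Split this expansion into finitely many terms $t^\alpha f(t)$, with $t=y-E_+$ and $f$ analytic, and write $f(t)=f(-x)+(f(t)-f(-x))$ with $x=E_+-E$. Integration in (6.5) then shows that $W_V$ and $\Sigma_V$ have the form

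$$P_1(x)+P_2(x)\log x,$$

where $P_1,P_2$ are convergent Puiseux series.

No interval on which $\kappa_2$ is constant can abut the lower end of a higher well, because the Taylor series there is nonconstant. So the two upper ends in question are lower ends of higher wells, and $\kappa_2-E_+$ vanishes there to finite order. Hence $W_V$ and $\Sigma_V$ have asymptotic expansions in fractional powers of $x$ alone. This forces $P_2=0$.

In both cases the remark applies at the upper ends. In particular $\kappa_2$ is constant on no interval, and finitely many closed monotone arcs cover the circle. At each point, $\kappa_2$ equals its Taylor series on both sides. □

Both curvatures are now analytic. Let $E_+$ be their common maximum, and let $J=\,]E_-,E_+[$ contain no critical value of either. Fix a level in $J$. Among the wells of both domains, choose one with the largest value of $A$ at this level. Its partner in (6.2) must have $\rho=1$. So there are wells $U$ of $\kappa_1$ and $V$ of $\kappa_2$ with $A_U=A_V$ and $B_U=B_V$ on $J$.

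Abel inversion in (6.3) gives $W_U=W_V$. The first terms of $B_U$ and $B_V$ then agree, so $\Gamma_U-\Gamma_V$ is affine. With $x=E_+-y$, it follows that

$$\Sigma_U-\Sigma_V=\alpha x^{-1/2}+\beta x^{1/2}$$

for some constants $\alpha,\beta$.

Each of these wells contains a single maximum, near which $\kappa=E_+-c(s-s_0)^{2r}+\cdots$ with $r\ge1$. Thus

$$W\sim2(x/c)^{1/(2r)},\qquad\Sigma\sim4r\,c^{1/(2r)}\,x^{1-1/(2r)}.$$

Since $W_U=W_V$, the two wells have the same $r$ and $c$. Hence $\Sigma_U-\Sigma_V=o(x^{1/2})$, and so $\Sigma_U=\Sigma_V$.

By (6.4), the two wells have the same unordered pair of slopes at every level of $J$. By analyticity, one side of $U$ and one side of $V$ have the same slope as a function of the level. Therefore $\kappa_2(s)=\kappa_1(s_1\pm s)$ on an interval, for some $s_1$, and hence for all real $s$. A plane curve is determined up to isometry by its curvature. So the two boundaries are congruent, and so are the domains. □
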